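\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{\bf Nearly Exact Control of the False Discovery Rate in Transformational Sparsity for Random-Design Generalized Linear Models with $p\le n^{1-\epsilon}$:\\ Gaussianized Split Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split Knockoffs control the false discovery rate (FDR) when selecting the nonzero entries of a linear transformation $D\beta$, but the guarantee rests on an exactly Gaussian linear model. We show that such a model can be manufactured from non-Gaussian data. Consider $n$ i.i.d.\ observations and a possibly misspecified generalized linear model of dimension $p\le n^{1-\epsilon}$. We assume a smooth link, well-conditioned sub-Gaussian covariates of unknown law, bounded response moments of every order, and a coefficient vector of bounded norm. For every $K$, we construct a randomized polynomial-time estimator whose whole law is within total variation distance $O(n^{-K})$ of a Gaussian law centered at the true coefficient. The covariance of this law is known from a pilot sample and converges to the usual sandwich covariance. Split Knockoffs then have FDR at most $q+O(n^{-K})$ at level $q$, for every $D$ and any number of rows. Every other finite-sample method for a Gaussian mean with known covariance transfers in the same way. In contrast, plugging in the usual estimator can drive the FDR to one when $p\gg\sqrt n$, and no reduction of our kind exists when $p\gg n$. The construction cancels unknown cumulants with estimated noise. Its constants and running-time exponent are large, so the contribution is theoretical.
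\end{abstract}

\section{Introduction}

Many selection problems concern contrasts among regression coefficients. The scientist looks for jumps along a chromosome, kinks in a trend, or differences between adjacent regions of an image \citep{TT11}. In each case a known linear transformation of the coefficients is expected to be sparse. The response is often a diagnosis or a count, and even a continuous response seldom has Gaussian noise of constant variance.

We study this \emph{transformational sparsity} problem for i.i.d.\ copies $O_1,\dots,O_n$ of $O=(x,y)\in\R^p\times\R$. The parameter is defined by
\begin{equation}\label{eq:model}
\E\big[x\{y-\mu(x^T\beta^*)\}\big]=0,\qquad \gamma^*=D\beta^*,
\end{equation}
where $\mu$ is a known increasing function and $D\in\R^{m\times p}$. The identity, logistic and exponential functions give linear, logistic and Poisson regression. Equation \eqref{eq:model} holds if $\E[y\mid x]=\mu(x^T\beta^*)$, and otherwise it defines the population best fit. Write $S_1=\{i:\gamma_i^*\ne0\}$ and let $S_0$ be its complement. We allow $m>p$, and $\beta^*$ may be dense.

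\paragraph*{Example.} \citet{CSY24a} regress a cognitive score on the volumes of $p=90$ brain regions in $n=752$ subjects, and test $m=463$ differences between adjacent regions. Replacing the score by a binary diagnosis leads to logistic regression. The law of the volumes is unknown, and $p^2$ exceeds $10n$. Problems of this shape motivate a theory for $p$ between $\sqrt n$ and $n$.

\medskip
The error criterion for a selected set $\hat S$ is the false discovery rate of \citet{BH95},
\[
\mathrm{FDR}=\E\left[\frac{|\hat S\cap S_0|}{|\hat S|\vee1}\right].
\]
Knockoff filters control it while leaving wide freedom in how the hypotheses are ranked. \citet{BC15} treated $D=I_p$, and the Split Knockoffs of \citet{CSY24a,CSY24b} handle every $D$. Both require a linear model with Gaussian noise. Model-X knockoffs \citep{CFJL18} and their split version \citep{CLSY25} allow general responses but use the covariate law, which must be known, accurately estimated \citep{BCS20}, or in a suitable parametric family \citep{HJ20}. For generalized linear models there are also asymptotic guarantees for particular test statistics \citep{MCL21,DLXL23}. Closest to our aim, \citet{LF21} apply knockoffs to any asymptotically Gaussian estimator by adding noise that makes its coordinates independent.

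The obstacle to that route is the Gaussian approximation. Classical theory needs roughly $p^2\ll n$ even for one contrast \citep{P88,HS00}. First-order bias corrections reach $p^{3/2}\ll n$ \citep{CKR23,LSMDW24}. Higher-order corrections reach $p\le n^{1-\epsilon}$ for a single smooth functional \citep{K22}, and \citet{SC19} describe logistic regression with $p\asymp n$ and Gaussian covariates. A knockoff filter, however, may rank hypotheses by a complicated function of all the coordinates. To carry over its guarantee for every ranking, we want the whole $p$-dimensional law to be Gaussian in total variation.

We construct an estimator with this property. Under Assumption~\ref{as:glm} below and $p\le n^{1-\epsilon}$, it satisfies
\[
Z\sim\Nm(\beta^*,\hat\Sigma/n)\quad\text{up to total variation error }O(n^{-K}),
\]
where $K$ is as large as we wish. The matrix $\hat\Sigma$ is known and converges to the sandwich covariance, so there is no first-order loss of efficiency. The FDR bound $q+O(n^{-K})$ follows for every $D$, with no relation imposed between $m$ and $n$. To our knowledge, no such reduction was available beyond $p^2\asymp n$, even for correctly specified logistic regression.

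The bias and the other cumulants of a one-step estimator are too large to ignore, and they cannot be estimated accurately enough to be removed directly. They can, however, be estimated without bias. We use such estimates to build noise with the opposite cumulants. That noise creates new unwanted cumulants, of the same algebraic form but of twice the order in a small parameter. Finitely many rounds make them negligible.

Several ingredients have precedents. Removing Edgeworth terms one after another is classical in fixed dimension \citep{AS85,B87}. Bias correction by $U$-statistics follows \citet{RLTV08}, and we use the cumulant calculus described by \citet{M87}. Our Stein expansion is in the spirit of \citet{B86} and \citet{NP10}. Expansions in powers of $p/n$ also appear in high-dimensional Laplace asymptotics \citep{KK26}. Simulating one experiment from another is the viewpoint of \citet{LC86}, studied algorithmically by \citet{LBP24}. What we add is a correction scheme that is closed under iteration when the data law is unknown, and a total variation analysis of it for $p\le n^{1-\epsilon}$.

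\subsection{Organization of the paper}
\begin{itemize}
\item Section~\ref{sec:method} constructs the estimator and the filter.
\item Section~\ref{sec:fdr} states the Gaussian reduction and the FDR bound, and explains the main steps.
\item Section~\ref{sec:gen} treats general estimating equations and screening in high dimensions.
\item Section~\ref{sec:disc} discusses the failure of the plug-in method, the limits of any reduction, and power.
\item Section~\ref{sec:concl} concludes. All proofs are in the appendix.
\end{itemize}

\section{The Gaussianized Split Knockoff Method}\label{sec:method}

\begin{assumption}\label{as:glm}
There are constants $M$ and $(M_r)_{r\ge0}$ such that:
\begin{enumerate}
\item $\mu$ is infinitely differentiable, $\mu'>0$, and $|\mu^{(r)}(t)|\le M_re^{M|t|}$ for all $r\ge0$ and $t\in\R$;
\item $\E\exp\{(u^Tx)^2/M^2\}\le2$ and $\E(u^Tx)^2\ge M^{-2}$ for all unit vectors $u$;
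\item $\E|y|^r\le M_r$ for all $r\ge1$, and \eqref{eq:model} has a solution with $\|\beta^*\|\le M$.
\end{enumerate}
\end{assumption}

Put $\psi(O,\beta)=x\{y-\mu(x^T\beta)\}$, and define
\[
H(\beta)=-\E\nabla\psi(O,\beta),\quad J(\beta)=\E\,\psi(O,\beta)\psi(O,\beta)^T,\quad
\Sigma^*=H(\beta^*)^{-1}J(\beta^*)H(\beta^*)^{-T}.
\]
Derivatives of $\psi$ are in $\beta$. In correctly specified logistic or Poisson regression, $\Sigma^*$ is the inverse Fisher information.

We regard a tensor $T\in(\R^p)^{\otimes k}$ as a multilinear form. Its Frobenius norm is $\|T\|_F$, and $\|T\|=\sup|T(u_1,\dots,u_k)|$ over unit vectors. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. The joint cumulant tensor of random vectors is $\kappa(X_1,\dots,X_j)$, and $\kappa_j(X)=\kappa(X,\dots,X)$.

Fix $\epsilon\in(0,1)$ and $K\ge1$, and suppose $p\le n^{1-\epsilon}$. Set
\begin{equation}\label{eq:par}
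R=\lceil4(K+2)/\epsilon\rceil,\qquad \rho=n^{-\epsilon/4},\qquad \eta=n^{-a},\qquad b=\lceil\eta n\rceil .
\end{equation}
The exponent $a\in(0,\epsilon/4]$ depends only on $(\epsilon,K)$ and is chosen in Appendix~\ref{app:main}. Constants $C$ depend only on $\epsilon$, $K$, $\mu$ and the constants in the assumptions. We write $s\lesssim s'$ if $s\le C\eta^{-A}s'$ with $A$ depending only on $R$. Every \emph{sum of diagrams} below has a number of terms bounded in terms of $R$.

\subsection{Data Splitting and Pilot Estimation on the First Dataset}

\paragraph*{Data Splitting.} The first dataset $\D_1$ consists of $2b$ observations, a vanishing fraction of the sample. The others form $\D_2$.

\paragraph*{Pilot Estimation with $\D_1$.} Let $\hat\beta$ solve $\sum_l\psi(O_l,\beta)=0$ over the first $b$ observations. This is a convex minimization problem. Let $\hat H$ and $\hat J$ be the averages of $-\nabla\psi(O_l,\hat\beta)$ and $\psi(O_l,\hat\beta)\psi(O_l,\hat\beta)^T$ over the next $b$ observations. Put $\hat\Sigma_0=\hat H^{-1}\hat J\hat H^{-T}$ and
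\begin{equation}\label{eq:phi}
\varphi_d(O)=\frac1{d!}\hat H^{-1}\nabla^d\psi(O,\hat\beta)+1\{d=1\}I_p,\qquad 0\le d\le R.
\end{equation}
The tensor $\varphi_d$ has one output slot and $d$ input slots. If $\hat\beta$ or $\hat H^{-1}$ does not exist, or $n$ is too small for the splitting below, the method returns $Z=0$ and $\hat\Sigma=I_p$.

In the rest of the construction, expectations and cumulants are conditional on $\D_1$.

\subsection{Diagrams}

We need a class of statistics whose cumulants can be estimated without bias inside the same class.

\paragraph*{Units.} Attach an independent $\Nm(0,I_p)$ vector to each observation. A \emph{unit} is an infinite i.i.d.\ sequence of such augmented observations, and $U_1,\dots,U_n$ are independent units. A \emph{vertex function} is a tensor-valued function of finitely many entries of a unit. Only the entries that are actually read must be supplied from $\D_2$.

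The purpose of units is that a product of means is again a mean. Indeed $\E f\otimes\E f'$ is the mean of $f\otimes f'$, once $f'$ is moved to entries that $f$ does not read.

\paragraph*{Graphs.} Let $\Gamma$ be a connected multigraph, with loops allowed. It has $v$ vertices, $e$ edges, and $k$ ordered \emph{legs}, which are half-edges attached to one vertex only. Place at vertex $i$ a tensor $T_i$ with one slot for each incident half-edge. Contracting along all edges gives a tensor $\Gamma[T_1,\dots,T_v]$ with $k$ slots. A \emph{diagram} and a \emph{mean diagram} are, respectively,
\begin{align}
F&=n^{-e-k/2}\sum_{l_1,\dots,l_v=1}^n c(l_1,\dots,l_v)\,\Gamma[f_1(U_{l_1}),\dots,f_v(U_{l_v})],\label{eq:diag}\\
\bar F&=c\,n^{v-e-k/2}\,\Gamma[\E f_1,\dots,\E f_v],\label{eq:mean}
\end{align}
with vertex functions $f_i$ and nonrandom coefficients. We call $l_i$ the \emph{label} of vertex $i$. Some vertices may be \emph{marked}. If $s$ of them are, the \emph{order} is
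\begin{equation}\label{eq:ord}
\ord=\sum_{i=1}^v(\deg i-2)+s=k+2(e-v)+s,
\end{equation}
where degrees include legs.

A vertex function is \emph{regular} if $\E|f(U)(u_1,\dots,u_d)|^r\le C_r$ for every $r$ and all unit vectors. It is \emph{small} if $\|\E f\|\le C\rho$. A diagram or mean diagram is \emph{admissible} if its size is bounded in terms of $R$, its coefficients satisfy $|c|\lesssim1$, its vertex functions are regular, and those at marked vertices are small.

\begin{lemma}[Closure under Cumulants]\label{lem:closure}
Let $F_1,\dots,F_j$, $j\le R$, be admissible diagrams with one leg each. Then $\kappa(F_1,\dots,F_j)$ is a sum of admissible mean diagrams with $j$ legs and order at least $\sum_i\ord F_i$. Their graphs, vertex functions and coefficients are computable from those of the $F_i$, without knowledge of the data law.
\end{lemma}

\subsection{Gaussianization with the Second Dataset}

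Let $t_*=\lceil\log_2R\rceil$. We use disjoint blocks of units: $\B_0$ of size $n_0$, and $\B_1,\dots,\B_{t_*}$ of size $b$ each.

\paragraph*{Initial Statistic and Its Defects.} Start from the scaled one-step update
\[
Y_0=\frac{\sqrt n}{n_0}\sum_{l\in\B_0}\varphi_0(U_l),
\]
which reads one observation from each unit. We would like it to be Gaussian with mean $\sqrt n(\beta^*-\hat\beta)$ and covariance $(n/n_0)\hat\Sigma_0$. To approximate the desired mean, define
\[
\Phi(z)=\sum_{d=0}^R(\E\varphi_d)[z^{\otimes d}],\qquad z_0=0,\qquad z_{i+1}=\Phi(z_i).
\]
The initial \emph{defects} are
\begin{equation}\label{eq:Q0}
\begin{aligned}
Q_1^{(0)}&=\sqrt n\,(\E\varphi_0-z_R),\\
Q_2^{(0)}&=\frac n{n_0}\big\{\E(\varphi_0\otimes\varphi_0-\hat\Sigma_0)-\E\varphi_0\otimes\E\varphi_0\big\},\\
Q_j^{(0)}&=\kappa_j(Y_0),\qquad 3\le j<R.
\end{aligned}
\end{equation}
Their values are unknown, but each is a known list of mean diagrams of order at least one.
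\begin{itemize}
\item Expanding $z_R$ gives a sum over rooted trees, where a vertex with $d$ children carries $\E\varphi_d$. Mark the vertices with $d\le1$. A leaf then contributes $0$ to \eqref{eq:ord}, and any other vertex contributes at least $1$. The one-vertex tree cancels in $Q_1^{(0)}$.
\item Each of the two terms of $Q_2^{(0)}$ is a single marked vertex with two legs.
\item For $j\ge3$ use Lemma~\ref{lem:closure}. A connected graph with $j$ legs has order at least $j-2$.
\end{itemize}

\paragraph*{Correction Rounds.} For $t=1,\dots,t_*$, do the following.
\begin{enumerate}
\item Replace each mean diagram \eqref{eq:mean} in $Q_j^{(t-1)}$ by the unbiased estimate
\[
\frac{c\,n^{v-e-k/2}}{b(b-1)\cdots(b-v+1)}\sum_{l_1,\dots,l_v\in\B_t\text{ distinct}}\Gamma[f_1(U_{l_1}),\dots,f_v(U_{l_v})],
\]
keeping the marks. Call the resulting sum $\hat Q_j$.
\item For $i=1,\dots,R$, let $G_i=b^{-1/2}\sum_{l\in\B_t}g_{l,i}$, where $g_{l,1},\dots,g_{l,R}$ are Gaussian vectors of $U_l$ not read in step~1. These are independent standard Gaussian vectors. Each is a diagram of order $0$ with one marked vertex.
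\item Set $Y_t=Y_{t-1}+L_t+N_t$, where
\begin{equation}\label{eq:corr}
L_t=\eta\sum_{i=1}^RG_i,\qquad N_t=-\sum_{j=1}^{R-1}\frac{\hat Q_j(G_1,\dots,G_{j-1},\,\cdot\,)}{j!\,\eta^{j-1}} .
\end{equation}
\item For $j<R$, let $Q_j^{(t)}$ be the sum of $\kappa(X_1,\dots,X_j)$ over all $(X_1,\dots,X_j)\in\{L_t,N_t\}^j$ in which $N_t$ occurs at least twice. Record it as a list of mean diagrams by Lemma~\ref{lem:closure}.
\end{enumerate}
For instance, the covariance correction has the form $\eta G-\hat Q_2G/(2\eta)$. Its cross term contributes exactly $-Q_2$ to the covariance. What remains, apart from the known $\eta^2I_p$, is quadratic in $\hat Q_2$.

\paragraph*{Output.} With one more independent $G\sim\Nm(0,I_p)$, return
\begin{equation}\label{eq:out}
Z=\hat\beta+\frac{Y_{t_*}+\eta G}{\sqrt n},\qquad
\hat\Sigma=\frac n{n_0}\hat\Sigma_0+(t_*R+1)\eta^2I_p .
\end{equation}
The graphs and the form of the vertex functions depend only on $R$. So does the number $h_t\ge1$ of observations allotted to each unit of $\B_t$. We take $n_0=n-b(2+\sum_th_t)$, so that $n/n_0=1+O(\eta)$. Note that $\hat\Sigma$ is a function of $\D_1$ alone.

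\subsection{Split Knockoff Statistics}\label{sec:filter}

We state the filter in the whitening form of \citet{LF21}. Using only $\D_1$, choose a positive diagonal matrix $\Delta\succeq D\hat\Sigma D^T/n$. Draw $\omega\sim\Nm(0,\Delta-D\hat\Sigma D^T/n)$ and put
\[
\tilde\gamma=DZ+\omega,\qquad \xi=n\hat\Sigma^{-1}Z-D^T\Delta^{-1}\tilde\gamma .
\]
Up to diagonal scaling, $\tilde\gamma$ plays the role of the vector $\zeta$ in \citet{CSY24a}. Let $w\in\R^m$ be any function of $(\D_1,\xi,|\tilde\gamma|)$, for example a signed importance from a generalized LASSO path. Define $W_i=w_i\operatorname{sign}(\tilde\gamma_i)$ and
\[
T_q=\min\Big\{\lambda\in\{|W_i|\}_{i\le m}\setminus\{0\}:\ \frac{1+|\{i:W_i\le-\lambda\}|}{1\vee|\{i:W_i\ge\lambda\}|}\le q\Big\},
\]
with $\min\emptyset=\infty$. The selected set is $\hat S=\{i:W_i\ge T_q\}$.

\paragraph*{Default Choice.} For $D\ne0$, take $\Delta=\sigma^2I_m$ with $\sigma^2=2\|D\hat\Sigma D^T\|/n$. Take $w=D\Lambda^{-1}\xi$, where $\Lambda=n\hat\Sigma^{-1}-D^T\Delta^{-1}D$. Here $\Lambda\succeq n\hat\Sigma^{-1}/2$, and hence $D\Lambda^{-1}D^T\preceq\sigma^2I_m$.

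\section{FDR Control of Gaussianized Split Knockoffs}\label{sec:fdr}

Let $Z^\circ$ be an ideal estimator whose law given $\D_1$ is exactly $\Nm(\beta^*,\hat\Sigma/n)$.

\begin{theorem}[Gaussian Reduction]\label{thm:gauss}
Fix $\epsilon\in(0,1)$ and $K\ge1$. Under Assumption~\ref{as:glm}, for all $n$ and all $p\le n^{1-\epsilon}$:
\begin{itemize}
\item[(a)] $\TV\big((\D_1,Z),(\D_1,Z^\circ)\big)\le Cn^{-K}$.
\item[(b)] $\|\hat\Sigma-\Sigma^*\|\le Cn^{-a}$ with probability at least $1-Cn^{-K}$.
\item[(c)] Given $\hat\beta$, the output needs $n^{O(1)}$ arithmetic operations, Gaussian draws and evaluations of derivatives of $\mu$. The exponent depends only on $(\epsilon,K)$.
\end{itemize}
\end{theorem}

\begin{theorem}[FDR Control]\label{thm:fdr}
Under the conditions of Theorem~\ref{thm:gauss}, let $q\in(0,1)$. Let $D$ be any matrix with $p$ columns, possibly chosen using $\D_1$. For every choice of $\Delta$ and $w$ in Section~\ref{sec:filter},
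\[
\mathrm{FDR}\le q+Cn^{-K}.
\]
The constant $C$ does not depend on $q$, $m$, $D$, $\Delta$ or $w$.
\end{theorem}

In particular, taking $K=2$ and running the filter at level $q-1/n$ gives $\mathrm{FDR}\le q$ for all sufficiently large $n$, uniformly over the class. No sparsity, minimum signal strength or minimum number of discoveries is assumed.

Theorem~\ref{thm:gauss} applies to any procedure computed from $(\D_1,Z)$ and any criterion with values in $[0,1]$. It therefore also transfers the conditionally calibrated procedures of \citet{FL22}, Scheff\'e's simultaneous intervals, and Gaussian data splitting, each with error $Cn^{-K}$. The proof has two main steps.

\subsection{Step I: Cancelling the Cumulants}

The pilot estimates only need to be moderately accurate.

\begin{lemma}[Pilot Event]\label{lem:pilot}
For large $n$ there is an event $\G$, determined by $\D_1$, with $\Prob(\G^c)\le Cn^{-K}$, on which the following hold. The pilot estimates exist, and the $\varphi_d$ are regular. The functions $\varphi_0$, $\varphi_1$ and $\varphi_0\otimes\varphi_0-\hat\Sigma_0$ are small. Moreover
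\[
\|\hat\Sigma_0-\Sigma^*\|\le C\rho,\qquad \|z_R-(\beta^*-\hat\beta)\|\le C\rho^{R+1}.
\]
\end{lemma}

The next lemma explains why the ratio $p/n$ governs the problem. Each independent cycle of a graph costs a factor $p$, while the normalization of diagrams supplies a factor $1/n$ for it.

\begin{lemma}[Size of Diagrams]\label{lem:size}
\begin{itemize}
\item[(a)] An admissible mean diagram satisfies $\|\bar F\|_F\lesssim n\rho^{\ord\bar F}$.
\item[(b)] Let $F$ be an admissible diagram with $k$ legs. Suppose its coefficients vanish unless some vertex has a given label $l$. Then $(\E\|F\|_F^{2R})^{1/(2R)}\lesssim\rho^k$.
\end{itemize}
\end{lemma}

\begin{lemma}[Order Doubling]\label{lem:double}
On $\G$, for $0\le t\le t_*$, the vector $Y_t$ is a sum of admissible one-leg diagrams, and
\begin{align*}
\kappa_1(Y_t)&=\sqrt n\,z_R+Q_1^{(t)},\\
\kappa_2(Y_t)&=(n/n_0)\hat\Sigma_0+tR\eta^2I_p+Q_2^{(t)},\\
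\kappa_j(Y_t)&=Q_j^{(t)},\qquad 3\le j<R.
\end{align*}
Each $Q_j^{(t)}$ is a sum of admissible mean diagrams of order at least $2^t$.
\end{lemma}

\subsection{Step II: From Cumulants to Total Variation}

Matching finitely many cumulants does not by itself give closeness in total variation. For sums of diagrams it does, after a little smoothing. One unit moves such a sum by only about $\rho$, and this allows a Stein expansion of any order.

\begin{lemma}[Total Variation Bound]\label{lem:tv}
Let $Y$ be a sum of admissible one-leg diagrams, and let $G\sim\Nm(0,I_p)$ be independent of $Y$. For every $\theta\in\R^p$ and $\Sigma\succeq0$,
\begin{multline*}
\TV\big(Y+\eta G,\ \Nm(\theta,\Sigma+\eta^2I_p)\big)\\
\lesssim n\rho^R+\|\kappa_1(Y)-\theta\|+\|\kappa_2(Y)-\Sigma\|_F+\sum_{j=3}^{R-1}\|\kappa_j(Y)\|_F .
\end{multline*}
\end{lemma}

After $t_*$ rounds every defect has order at least $R$. The bound in Lemma~\ref{lem:tv} is then $\lesssim n\rho^R$, which gives Theorem~\ref{thm:gauss}.

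\section{Generalizations to Estimating Equations and High Dimensions}\label{sec:gen}

The construction uses no likelihood, and little of the form of $\psi$. It applies to any estimating function $\psi(O,\beta)\in\R^p$ that satisfies the following conditions, with a given pilot estimator $\hat\beta$.

\begin{assumption}\label{as:z}
The function $\psi$ is infinitely differentiable in $\beta$, and:
\begin{enumerate}
\item $\E\psi(O,\beta^*)=0$ and $\|H(\beta^*)^{-1}\|\le M$;
\item $\E|\nabla^d\psi(O,\beta)(u_0,\dots,u_d)|^r\le M_{d,r}$ for all $d\ge0$, $r\ge1$, unit vectors $u_i$, and $\|\beta-\beta^*\|\le1$;
\item $\hat\beta$ is computed from the first $b$ observations and $\Prob(\|\hat\beta-\beta^*\|>\rho)\le Mn^{-K}$.
\end{enumerate}
\end{assumption}

When $p$ is larger than $n$, we can screen on a separate dataset, as \citet{CSY24a} do. We screen for a subspace, such as the kernel of a set of discarded rows of $D$, so $\beta^*$ itself need not be sparse.

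\begin{theorem}\label{thm:gen}
\begin{itemize}
\item[(a)] Theorem~\ref{thm:gauss}(a), (b) and Theorem~\ref{thm:fdr} hold for i.i.d.\ data and $p\le n^{1-\epsilon}$ under Assumption~\ref{as:z} in place of Assumption~\ref{as:glm}.
\item[(b)] Let Assumption~\ref{as:glm} hold with $p$ arbitrary. Suppose an independent dataset produces a matrix $P$ with at most $n^{1-\epsilon}$ orthonormal columns. Apply the method to the observations $(P^Tx_l,y_l)$ and the transformation $DP$. Then
\[
\mathrm{FDR}\le q+Cn^{-K}+\Prob\{\beta^*\notin\operatorname{range}(P)\}.
\]
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Failure of the Plug-in Method}

One might skip the corrections and treat the usual estimator as Gaussian. This can fail once $p$ passes $\sqrt n$, even if the sandwich covariance is known.

\begin{proposition}\label{prop:plug}
Let $\mu(t)=t$, $q\in(0,1)$ and $\sqrt n\ll p\ll n$. There are laws satisfying Assumption~\ref{as:glm} with fixed constants, and graph difference matrices $D$, with the following property. If $(Z,\hat\Sigma)$ is replaced by the least squares estimator and $\Sigma^*$, then the default filter has $\mathrm{FDR}\to1$.
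\end{proposition}

The example is a misspecified linear model. It exhibits the bias of order $p/n$ that motivates the corrections of \citet{CKR23}.

\subsection{Limits of Gaussian Reduction}

The range of dimensions in Theorem~\ref{thm:gauss} has the best possible exponent, and the error cannot be zero.

\begin{proposition}\label{prop:limit}
\begin{itemize}
\item[(a)] Let $\mu(t)=t$ and $p/n\to\infty$. For suitable fixed constants in Assumption~\ref{as:glm}, no estimator $Z$ makes $\sqrt n(Z_1-\beta_1^*)$ bounded in probability uniformly over the class. Hence Theorem~\ref{thm:gauss}(a) and (b) cannot both hold.
\item[(b)] In logistic regression with $p=1$ and $x\equiv1$, no randomized estimator has conditional law exactly $\Nm(\beta^*,\hat\Sigma/n)$ given $\D_1$ for all $\beta^*\in[-1,1]$, where $\hat\Sigma$ is a function of $\D_1$.
\end{itemize}
\end{proposition}

Part (a) is a dense version of a known obstruction to inference on one coefficient; compare \citet{CG17}.

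\subsection{Selection Power}

By Theorem~\ref{thm:gauss}(a), the expected fraction of $S_1$ selected differs by at most $Cn^{-K}$ from that of the same filter applied to $Z^\circ$. By part (b), the covariance of $Z^\circ$ is asymptotically the classical one. The filter thus inherits its Gaussian power, including its weakness when whitening requires a large $\Delta$ \citep{LF21}. A simple sufficient condition for full power is the following.

\begin{proposition}\label{prop:power}
Assume the conditions of Theorem~\ref{thm:gauss}, with $D$ fixed, $|S_1|\ge1/q$ and $\alpha\in(0,1)$. If
\[
\min_{i\in S_1}|\gamma_i^*|>4\sqrt{\frac{\big(\|D\Sigma^*D^T\|+Cn^{-a}\|D\|^2\big)\log(4m/\alpha)}{n}},
\]
then the default filter satisfies $\Prob(S_1\subseteq\hat S)\ge1-\alpha-Cn^{-K}$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

For smooth estimating equations with i.i.d.\ data, bounded moments, a suitable pilot and $p\le n^{1-\epsilon}$, a Gaussian linear model can be simulated to any polynomial accuracy with no first-order increase in variance. This carries Split Knockoffs to generalized linear models, correctly specified or not, without knowledge of the covariate law.

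Three limitations remain. The guarantee averages over a random design, and we do not prove it for an arbitrary fixed design. Dimensions $p=n^{1-o(1)}$ are not covered. Finally, the number of diagrams grows very quickly with $K/\epsilon$. We have not computed the constants or run experiments, and we make no claim about accuracy at the sample size of the introductory example.

\appendix

\section{Calculus of Diagrams}

A labeling of a set of vertices has a \emph{pattern}, namely the partition of the vertices into classes with equal labels. To \emph{merge} a class is to replace it by one vertex that keeps all its half-edges and carries the tensor product of its vertex functions. Merging changes neither the edges nor the legs, so it preserves the factor $n^{-e-k/2}$ in \eqref{eq:diag}. By H\"older's inequality, tensor products of regular functions are regular. A regular function satisfies $\|\E f\|\le C$.

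\begin{lemma}\label{lem:contr}
If $\Gamma$ is connected, then $\|\Gamma[T_1,\dots,T_v]\|\le p^{e-v+1}\prod_i\|T_i\|$.
\end{lemma}

\begin{proof}
Fill the legs with unit vectors and choose a spanning tree. Write the contraction along each of the other $e-v+1$ edges as a sum over $p$ coordinates, with the corresponding basis vector in both slots. This gives $p^{e-v+1}$ contractions over a tree.

In each of them, a leaf $i$ has all slots but one filled. It is therefore a vector whose norm is at most $\|T_i\|$ times the product of the norms of the vectors in those slots. Insert this vector into the neighbor and delete the leaf. Repeating this bounds the contraction by $\prod_i\|T_i\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:closure}}

\begin{proof}
By multilinearity, the cumulant is a sum over labelings of all vertices of the $j$ graphs. Fix a labeling with pattern $\pi$. Let $X_i$ be the corresponding summand of $F_i$, without its scalar factors. Let $\Gamma_\pi$ be the disjoint union of the graphs with each class of $\pi$ merged.

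If $\Gamma_\pi$ is disconnected, the $X_i$ split into two independent families, and their joint cumulant is zero. Otherwise use
\[
\kappa(X_1,\dots,X_j)=\sum_{\tau}(-1)^{|\tau|-1}(|\tau|-1)!\bigotimes_{B\in\tau}\E\bigotimes_{i\in B}X_i,
\]
where $\tau$ ranges over the partitions of $\{1,\dots,j\}$ and slots are put in their original order.

Distinct classes of $\pi$ use independent units. Hence the tensor indexed by $\tau$ equals $\Gamma_\pi[\E f_1',\dots,\E f_{|\pi|}']$. Here $f_h'$ is the tensor product of the vertex functions in class $h$, with functions from different blocks of $\tau$ moved to disjoint entries. This tensor depends on the labeling only through $\pi$. Summing over labelings with pattern $\pi$ gives a mean diagram with coefficient
\[
(-1)^{|\tau|-1}(|\tau|-1)!\;n^{-|\pi|}\sum_{\text{labelings with pattern }\pi}\ \prod_{i=1}^jc_i ,
\]
where $c_i$ is the coefficient of $F_i$ at that labeling. This number is known and has absolute value $\lesssim1$. We keep the term in the list even if the number is zero.

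A singleton class keeps its mean and its mark. A class of $h\ge2$ vertices is left unmarked. Merging it increases $\sum(\deg-2)$ by $2(h-1)$ and removes at most $h\le2(h-1)$ marks. The order is therefore at least $\sum_i\ord F_i$, and the mean diagram is admissible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}

\begin{proof}
(a) We have $\|T\|_F\le p^{k/2}\|T\|$ and $p/n\le\rho^2$. With $s$ marked vertices, Lemma~\ref{lem:contr} gives
\[
\|\bar F\|_F\lesssim p^{k/2}\,n^{v-e-k/2}\,p^{e-v+1}\rho^s
=n\,(p/n)^{k/2+e-v+1}\rho^s\le n\rho^{\ord\bar F+2}.
\]

(b) Let $r=2R$, and let $F(u)$ be one entry of $F$. Expand $\E F(u)^r$ as a sum over labelings of $r$ disjoint copies of $\Gamma$. In a term with nonzero coefficient, every copy contains the label $l$. The merged graph is therefore connected.

If it has $v'$ vertices, independence and Lemma~\ref{lem:contr} bound the expected contraction by $Cp^{re-v'+1}$. At most $v'n^{v'-1}$ labelings with this pattern contain $l$. The pattern thus contributes
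\[
\lesssim n^{-re-rk/2}\,n^{v'-1}\,p^{re-v'+1}=n^{-rk/2}(p/n)^{re-v'+1}\le n^{-rk/2}.
\]
The number of patterns is bounded, so each entry has $L^r$ norm $\lesssim n^{-k/2}$. There are $p^k$ entries. Minkowski's inequality, applied to the sum of their squares, gives the bound $(p/n)^{k/2}\le\rho^k$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pilot}}

\begin{proof}
\textbf{1) Concentration of averages.} Let $f(O)$ be a centered regular $p\times p$ matrix, and let $\bar f$ be its average over $b$ observations. Expand $\E\operatorname{tr}(\bar f\bar f^T)^r$ over labelings of a cycle with $2r$ vertices. Patterns with a singleton class contribute zero. Any other pattern has $v'\le r$ classes, and by Lemma~\ref{lem:contr} it contributes at most $C_rb^{v'-2r}p^{2r-v'+1}\le C_rp(p/b)^r$.

Since $p/(b\rho^2)\le n^{-\epsilon/4}$, Markov's inequality with large $r$ gives, for any fixed $c>0$,
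\begin{equation}\label{eq:conc}
\Prob(\|\bar f\|\ge c\rho)\le Cn^{-K}.
\end{equation}
The same holds for vectors, viewed as matrices with one nonzero column.

\textbf{2) Assumption~\ref{as:glm} implies Assumption~\ref{as:z}.} For $d\ge1$ we have $\nabla^d\psi=-\mu^{(d)}(x^T\beta)x^{\otimes(d+1)}$. The moment bounds, including those for $d=0$, follow from H\"older's inequality and Assumption~\ref{as:glm}.

By the Paley--Zygmund and Markov inequalities, there are positive constants $c_1,c_2,C_1$ such that, for every unit vector $u$, the set
\[
\Omega_u=\{x:\ c_1\le|u^Tx|\le C_1,\ |x^T\beta^*|\le C_1\}
\]
has probability at least $2c_2$. Put $c_3=c_1^2c_2\min_{|t|\le2C_1}\mu'(t)>0$. Then $H(\beta^*)\succeq2c_3I_p$.

The sets $\Omega_u$ are Boolean combinations of a bounded number of half-spaces, so they form a class of VC dimension $O(p)$. Also $p\log b/b\to0$. By the Vapnik--Chervonenkis inequality, with probability at least $1-Cn^{-K}$, every $\Omega_u$ contains at least $c_2b$ of the first $b$ covariate vectors. Since $\mu$ is increasing, on this event
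\[
\frac1b\sum_{l=1}^b(u^Tx_l)\{\mu(x_l^T\beta^*+\rho\,u^Tx_l)-\mu(x_l^T\beta^*)\}\ge c_3\rho\qquad\text{for all unit }u.
\]
Let $\ell$ be the convex function with gradient $-b^{-1}\sum_{l\le b}\psi(O_l,\beta)$. By \eqref{eq:conc}, $\|\nabla\ell(\beta^*)\|<c_3\rho$ with probability at least $1-Cn^{-K}$. On both events, $\ell$ has positive radial derivative on the sphere of radius $\rho$ around $\beta^*$. Its minimizers therefore exist and lie inside that sphere.

The remaining steps use only Assumption~\ref{as:z}.

\textbf{3) The event.} Put $\delta=\beta^*-\hat\beta$ and
\[
\G=\{\|\delta\|\le\rho,\ \|\hat H-H(\hat\beta)\|\le\rho,\ \|\hat J-J(\hat\beta)\|\le\rho\}.
\]
Applying \eqref{eq:conc} conditionally on $\hat\beta$ gives $\Prob(\G^c)\le Cn^{-K}$.

By the moment bounds, $\E\psi(O,\cdot)$, $H$ and $J$ are $C$-Lipschitz in $\|\cdot\|$ on the unit ball around $\beta^*$. So on $\G$, for large $n$, we have $\|\hat H^{-1}\|\le C$ and $\|\hat\Sigma_0-\Sigma^*\|\le C\rho$. The $\varphi_d$ are regular, and each of
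\[
\E\varphi_0,\qquad \E\varphi_1=\hat H^{-1}\{\hat H-H(\hat\beta)\},\qquad
\E(\varphi_0\otimes\varphi_0)-\hat\Sigma_0=\hat H^{-1}\{J(\hat\beta)-\hat J\}\hat H^{-T}
\]
has norm at most $C\rho$.

\textbf{4) The iteration.} Expand $0=\hat H^{-1}\E\psi(O,\hat\beta+\delta)$ by Taylor's formula with integral remainder, and add $\delta$ to both sides. This gives $\|\delta-\Phi(\delta)\|\le C\rho^{R+1}$. Since $\varphi_1$ is small, $\Phi$ is $O(\rho)$-Lipschitz on any ball of radius $O(\rho)$ around zero. Starting from $\|z_0-\delta\|\le\rho$, induction gives $\|z_i-\delta\|\le C_i\rho^{i+1}$ for $i\le R$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:double}}

\begin{proof}
For $t=0$, the identities are the definitions \eqref{eq:Q0}. The order bounds were checked after that display, and admissibility follows from Lemmas~\ref{lem:closure} and~\ref{lem:pilot}.

Assume the claim for $t-1$, and write $Q_j=Q_j^{(t-1)}$. These tensors are symmetric, because cumulant tensors are.

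\textbf{1) The correction is a sum of diagrams.} Each term of $\hat Q_j$ is an admissible diagram of order at least $2^{t-1}$, since $n^v/\{b\cdots(b-v+1)\}\lesssim1$. Inserting $G_i$ into a leg joins two legs into one edge, which respects the normalization in \eqref{eq:diag}. It also adds a marked vertex of degree one, which leaves the order unchanged. Hence $N_t$ is a sum of admissible one-leg diagrams of order at least $2^{t-1}$. The terms of $L_t$ have order zero. By Lemma~\ref{lem:closure}, $Q_j^{(t)}$ is a sum of admissible mean diagrams of order at least $2^t$.

\textbf{2) Its cumulants.} Expand $\kappa_j(L_t+N_t)$ by multilinearity. The term without $N_t$ equals $R\eta^2I_p$ if $j=2$, and is zero otherwise. The terms with at least two copies of $N_t$ sum to $Q_j^{(t)}$.

For the terms with one copy, fix $u\in\R^p$. Tilting by $e^{zu^TL_t}$ shifts each $G_i$ by $z\eta u$. It leaves the $G_i$ independent of each other and of the estimates $\hat Q_h$. Therefore
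\[
\frac{\E[u^TN_t\,e^{zu^TL_t}]}{\E e^{zu^TL_t}}=-\sum_{h=1}^{R-1}\frac{z^{h-1}}{h!}Q_h(u,\dots,u).
\]
The derivative of order $j-1$ at $z=0$ on the left is the joint cumulant of $u^TN_t$ with $j-1$ copies of $u^TL_t$. On the right it is $-Q_j(u,\dots,u)/j$. There are $j$ positions for $N_t$, and a symmetric tensor is determined by its values on the diagonal. Thus
\[
\kappa_j(L_t+N_t)=1\{j=2\}R\eta^2I_p-Q_j+Q_j^{(t)}.
\]
Finally $L_t+N_t$ is independent of $Y_{t-1}$, so their cumulants add.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}

\begin{proof}
Marks play no role here, so we drop them. For a smooth function $g$ on $\R^p$, write $|g|_j=\sup_x\|\nabla^jg(x)\|_F$. We consider functions with $|g|_R<\infty$. They have polynomial growth, so all expectations below exist.

Let $Y^{[l]}$ be the sum of those summands of $Y$ in which the label $l$ occurs. Then $Y-Y^{[l]}$ does not depend on $U_l$. By Lemma~\ref{lem:size}(b), $\|Y^{[l]}\|$ has $L^{2R}$ norm $\lesssim\rho$.

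\textbf{1) An expansion for every diagram.} Let $F$ be an admissible diagram with $k$ legs, $1\le k<R$. We claim that there are nonrandom tensors $B_k,\dots,B_{R-1}$, not depending on $g$, such that
\begin{equation}\label{eq:claim}
\Big|\E\langle F,\nabla^kg(Y)\rangle-\sum_{j=k}^{R-1}\langle B_j,\E\nabla^jg(Y)\rangle\Big|\lesssim n\rho^R|g|_R .
\end{equation}
We use downward induction on $k$. After splitting $F$ by patterns and merging, we may assume that its coefficients vanish unless the labels are distinct. By multilinearity,
\[
\Gamma[f_1,\dots,f_v]-\Gamma[\E f_1,\dots,\E f_v]
=\sum_{i=1}^v\Gamma[\E f_1,\dots,\E f_{i-1},f_i-\E f_i,f_{i+1},\dots,f_v].
\]
Insert this into \eqref{eq:diag}. Let $F_l$ collect the terms whose centered vertex has label $l$. Then $F-\E F=\sum_lF_l$. Since the labels are distinct, $F_l$ has mean zero given all units other than $U_l$. By Lemma~\ref{lem:size}(b), $\|F_l\|_F$ has $L^2$ norm $\lesssim\rho^k$. It follows that
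\[
\E\langle F,\nabla^kg(Y)\rangle=\langle\E F,\E\nabla^kg(Y)\rangle
+\sum_l\E\big\langle F_l,\nabla^kg(Y)-\nabla^kg(Y-Y^{[l]})\big\rangle .
\]
By Taylor's formula around $Y$, the last sum equals
\begin{equation}\label{eq:taylor}
\sum_{h=1}^{R-k-1}\frac{(-1)^{h+1}}{h!}\,\E\Big\langle\sum_lF_l\otimes(Y^{[l]})^{\otimes h},\ \nabla^{k+h}g(Y)\Big\rangle
\end{equation}
plus a remainder. By the Cauchy--Schwarz inequality, the remainder has absolute value at most
\[
|g|_R\sum_l\E\big[\|F_l\|_F\|Y^{[l]}\|^{R-k}\big]\lesssim n\rho^R|g|_R .
\]
If $k=R-1$, the sum \eqref{eq:taylor} is empty and the claim follows.

For smaller $k$, we show that $\sum_lF_l\otimes(Y^{[l]})^{\otimes h}$ is a sum of admissible diagrams with $k+h$ legs. In each copy of $Y^{[l]}$, sort the summands by the first vertex whose label is $l$. Merge these $h$ vertices with the centered vertex of $F_l$. The resulting graph is connected, and $l$ is the label of the merged vertex. The restrictions on the other labels are indicators, which we absorb into the coefficients. The normalizing powers of $n$ multiply to the correct power.

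The induction hypothesis now applies to each term of \eqref{eq:taylor}. The recursion has depth less than $R$, so all graph sizes and numbers of terms are bounded in terms of $R$. This proves \eqref{eq:claim}.

\textbf{2) The coefficients are cumulants.} Sum \eqref{eq:claim} over the diagrams that make up $Y$, and call the resulting tensors $B_j$ again. We may take them symmetric. For a real variable $X$ with all moments and a polynomial $\phi$, the moment--cumulant relation reads
\[
\E[X\phi'(X)]=\sum_{j\ge1}\frac{\kappa_j(X)}{(j-1)!}\,\E\phi^{(j)}(X).
\]
Take $g(x)=(u^Tx)^h$ with $1\le h<R$. Then $|g|_R=0$, so \eqref{eq:claim} is an identity. Comparing it with the last display gives
\[
\sum_{j=1}^h\Big(B_j-\frac{\kappa_j(Y)}{(j-1)!}\Big)(u,\dots,u)\,\frac{h!}{(h-j)!}\,\E(u^TY)^{h-j}=0.
\]
By induction on $h$, we get $B_j=\kappa_j(Y)/(j-1)!$. Hence, for all $g$,
\begin{equation}\label{eq:stein}
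\Big|\E\langle Y,\nabla g(Y)\rangle-\sum_{j=1}^{R-1}\frac{\langle\kappa_j(Y),\E\nabla^jg(Y)\rangle}{(j-1)!}\Big|\lesssim n\rho^R|g|_R .
\end{equation}

\textbf{3) Interpolation.} Fix a Borel set $\Omega$ and let $g(x)=\Prob(x+\eta G\in\Omega)$. Let $\mathrm{He}_j$ be the $j$th Hermite tensor. Then
\[
\nabla^jg(x)=\eta^{-j}\E[1_\Omega(x+\eta G)\mathrm{He}_j(G)],\qquad
\E\langle T,\mathrm{He}_j(G)\rangle^2\le j!\,\|T\|_F^2
\]
for every tensor $T$. Thus $|g|_j\le\sqrt{j!}\,\eta^{-j}$, whatever the dimension.

Let $X\sim\Nm(0,\Sigma)$ be independent of $Y$, and put
\[
g_s(x)=\E g\big(\theta+\sqrt s\,(x-\theta)+\sqrt{1-s}\,X\big),\qquad 0\le s\le1.
\]
Then $|g_s|_j\le s^{j/2}|g|_j\lesssim\sqrt s$ for $1\le j\le R$. For $0<s<1$, Gaussian integration by parts gives
\[
\frac{d}{ds}\E g_s(Y)=\frac1{2s}\Big\{\E\langle Y-\theta,\nabla g_s(Y)\rangle-\langle\Sigma,\E\nabla^2g_s(Y)\rangle\Big\}.
\]
Apply \eqref{eq:stein} to $g_s$. The absolute value of the derivative is $\lesssim s^{-1/2}$ times the right side in the lemma. Integrate over $s$. Since $\E g_1(Y)=\Prob(Y+\eta G\in\Omega)$ and $\E g_0(Y)=\Prob(\theta+X+\eta G\in\Omega)$, taking the supremum over $\Omega$ finishes the proof.
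\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gauss}, \ref{thm:fdr} and \ref{thm:gen}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By enlarging $C$ we may assume that $n$ is large. Condition on $\D_1$ in the event $\G$. Apply Lemma~\ref{lem:tv} with
\[
Y=Y_{t_*},\qquad \theta=\sqrt n(\beta^*-\hat\beta),\qquad \Sigma=\hat\Sigma-\eta^2I_p .
\]
Since $2^{t_*}\ge R$, Lemmas~\ref{lem:double} and~\ref{lem:size}(a) give $\|Q_j^{(t_*)}\|_F\lesssim n\rho^R$. Lemma~\ref{lem:pilot} gives $\|\sqrt nz_R-\theta\|\le Cn\rho^R$. The conditional total variation distance between $Z$ and $Z^\circ$ is therefore at most
\[
C\eta^{-A}n\rho^R\le Cn^{aA-K-1}.
\]
The exponent $A\ge1$ depends only on $R$, and in particular not on $a$. Indeed, powers of $1/\eta$ enter only through $n/b$, the denominators in \eqref{eq:corr} and the derivatives of $g$, each a number of times bounded in terms of $R$.

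Choose $a=\min\{\epsilon/4,1/A\}$. Averaging over $\D_1$ and adding $\Prob(\G^c)$ proves (a). On $\G$, Lemma~\ref{lem:pilot} and \eqref{eq:out} give $\|\hat\Sigma-\Sigma^*\|\le C(\rho+\eta)\le Cn^{-a}$, which is (b). For (c), the number and sizes of the graphs depend only on $R$. Each diagram, and each coefficient in Lemma~\ref{lem:closure}, is a sum of polynomially many explicit terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
First run the filter on $Z^\circ$, and condition on $\D_1$. Then $(\tilde\gamma,\xi)$ is Gaussian, with $\tilde\gamma\sim\Nm(\gamma^*,\Delta)$ and
\[
\operatorname{Cov}(\xi,\tilde\gamma)=n\hat\Sigma^{-1}\hat\Sigma D^T/n-D^T\Delta^{-1}\Delta=0.
\]
Condition further on $\xi$, $|\tilde\gamma|$ and $(\tilde\gamma_i)_{i\in S_1}$. This fixes all $|W_i|$ and all nonnull $W_i$. Since $\Delta$ is diagonal, the nonzero null $W_i$ have independent fair signs. For statistics with this property, the threshold $T_q$ has FDR at most $q$. This is the knockoff+ theorem of \citet{BC15}; see also \citet[Theorem~3.4]{CFJL18}.

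The false discovery proportion lies in $[0,1]$ and is a randomized function of $(\D_1,Z)$. By Theorem~\ref{thm:gauss}(a), replacing $Z^\circ$ by $Z$ changes its mean by at most $Cn^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
(a) The proofs above use Assumption~\ref{as:glm} only to verify Assumption~\ref{as:z}.

(b) Condition on $P$, and suppose $\beta^*=PP^T\beta^*$. Then $(P^Tx,y)$ satisfies Assumption~\ref{as:glm} with the same constants and coefficient $P^T\beta^*$. Moreover $(DP)(P^T\beta^*)=\gamma^*$, so Theorem~\ref{thm:fdr} applies. On the complementary event, bound the false discovery proportion by one.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:plug}, \ref{prop:limit} and \ref{prop:power}}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
Let $s$ be uniform on $\{0,1\}$, and let $z\sim\Nm(0,I_{p-1})$ be independent of $s$. Put $x=(1,sz)$ and $y=1-2s$. Then $\beta^*=0$ and $\Sigma^*=\operatorname{diag}(1,2I_{p-1})$.

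Let $n_1$ be the number of observations with $s=1$, and let $\mathbf G$ be the matrix whose rows are their vectors $z$. Let $\chi$ be the squared norm of the projection of the all-ones vector onto the column space of $\mathbf G$. With probability tending to one $n_1\ge p$. Given such $n_1$, the ratio $\chi/n_1$ has the $\mathrm{Beta}(\frac{p-1}2,\frac{n_1-p+1}2)$ law. Hence $\chi=p(1+o_P(1))$.

Let $\check\beta$ be the least squares estimator. Its intercept minimizes $(n-n_1)(1-\beta_1)^2+(n_1-\chi)(1+\beta_1)^2$, so
\[
\check\beta_1=\frac{n-2n_1+\chi}{n-\chi}=\frac pn\,(1+o_P(1)).
\]
The vector of the other coefficients has a rotationally invariant law. Its squared norm is at most $(1+\check\beta_1)^2\chi/\lambda_{\min}(\mathbf G^T\mathbf G)=O_P(p/n)$. Each fixed coordinate of it is therefore $O_P(n^{-1/2})$.

Let $m=\lceil1/q\rceil$ and $(D\beta)_i=\beta_1-\beta_{i+1}$. For the default filter,
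\[
\tilde\gamma=D\check\beta+\omega,\qquad w=D\check\beta-\sigma^{-2}D\Lambda^{-1}D^T\omega,\qquad \|\omega\|=O_P(n^{-1/2}).
\]
Since $p/n\gg n^{-1/2}$, all $W_i$ are positive with probability tending to one. The filter then selects all $m$ rows, and all of them are null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
(a) Choose $t$ with $n^{-1/2}\ll t\ll\min\{1,\sqrt p/n\}$. Let $x=(x_1,z)$ with $z\sim\Nm(0,I_{p-1})$. Put $x_1=h+g_1$ and $y=h+g_2$, where $g_1,g_2$ are standard Gaussian, independent of each other and of $(h,z)$.

Under $P_0$, let $h\sim\Nm(0,t)$ be independent of $z$. Then $\beta_1^*=t/(1+t)$. Under $P_u$, let $h=u^Tz$, where $u\in\{\pm\sqrt{t/(p-1)}\}^{p-1}$. Then $\beta_1^*=0$. All these laws satisfy Assumption~\ref{as:glm} with fixed constants.

Under each law, $x_1-y\sim\Nm(0,2)$ is independent of $(x_1+y,z)$. The standardized variable $(x_1+y)/\sqrt{2+4t}$ has covariance zero with $z$ under $P_0$, and covariance $r_u=2u/\sqrt{2+4t}$ under $P_u$. A Gaussian integral gives
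\[
\int\frac{dP_u\,dP_{u'}}{dP_0}=\frac1{1-r_u^Tr_{u'}}.
\]
For independent uniform $u,u'$, the variable $r_u^Tr_{u'}$ is bounded by $2t$ and is sub-Gaussian with scale at most $2t/\sqrt{p-1}=o(1/n)$. Therefore, for large $n$,
\[
1+\chi^2\big(\E_uP_u^{\otimes n},P_0^{\otimes n}\big)=\E(1-r_u^Tr_{u'})^{-n}\le\E e^{2n|r_u^Tr_{u'}|}\to1.
\]
No test separates $P_0^{\otimes n}$ from the mixture. Since $\sqrt n\,t\to\infty$, an estimator with uniform error $O_P(n^{-1/2})$ would provide one.

(b) Fix a value of $\D_1$. As $\beta^*$ varies, the conditional law of the estimator is a mixture of at most $2^n$ fixed distributions. These mixtures span a space of finite dimension. Gaussian laws with a common variance and distinct means are linearly independent, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
By Theorem~\ref{thm:gauss}, at a cost of $Cn^{-K}$ we may use $Z^\circ$ and assume $\|\hat\Sigma-\Sigma^*\|\le Cn^{-a}$. Given $\D_1$, we have $\xi\sim\Nm(\Lambda\beta^*,\Lambda)$. Thus each of $w_i$ and $\tilde\gamma_i$ is Gaussian with mean $\gamma_i^*$ and variance at most $\sigma^2$.

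Put $\lambda=\sigma\sqrt{2\log(4m/\alpha)}$. With probability at least $1-\alpha$, all $2m$ errors are at most $\lambda$ in absolute value. The hypothesis gives $|\gamma_i^*|>2\lambda$ on $S_1$. Hence $W_i>\lambda$ on $S_1$ and $|W_i|\le\lambda$ on $S_0$. At the threshold $\min_{i\in S_1}W_i$, the ratio defining $T_q$ equals $1/|S_1|\le q$. Therefore $S_1\subseteq\hat S$.
\end{proof}

\end{document}
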